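\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[theorem]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Nearly Log-Squared Lower Bound in the Degree\\ for Generalized MIS in Linear Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{generalized maximal independent set (GMIS)} of a hypergraph is a maximal set of nodes that contains at most $t_e$ nodes of each hyperedge $e$. Kuhn and Zheng introduced this problem, solved it in $O(\log^2 n)$ rounds in the LOCAL model, and suggested that it may be harder than the classical MIS problem, in which $t_e=|e|-1$. We study their suggestion in \emph{hyperforests}, the linear hypergraphs whose incidence graph has no cycle.

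We first prove that every randomized LOCAL algorithm for GMIS needs $\Omega((\log D/\log\log D)^2)$ rounds in hyperforests of degree and dimension at most $D$. The bound holds with $2^{O(\log^3 D)}$ nodes and all thresholds equal to $\lceil\log D\rceil$, even if each node only has to decide with probability $1/2$. For $n$-node hyperforests it gives $\Omega((\log n/\log\log n)^{2/3})$ rounds. The earlier randomized bounds in these two settings were $\Omega(\log D)$ and $\Omega(\sqrt{\log n})$. The key observation is that, once the constraints are randomly perturbed, every maximal solution yields a set cover whose expected size is within a poly-logarithmic factor of the optimum.

We then show that for classical MIS in the same hyperforests, $O(\log D\log\log D)$ LOCAL rounds suffice for each node to decide with probability $1/2$. In this per-node sense, GMIS in hyperforests is almost quadratically harder than MIS.
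\end{abstract}

\section{Introduction}

Consider a hypergraph $\cH=(\cV,\cE)$ in which each hyperedge $e$ carries an integer threshold $t_e$ between $1$ and $|e|-1$. A set of nodes is a \emph{generalized independent set} if it contains at most $t_e$ nodes of every hyperedge $e$. An inclusion-maximal such set is a \emph{generalized maximal independent set (GMIS)}. The two extreme choices of thresholds give familiar problems. If $t_e=1$ for all $e$, a GMIS is a maximal independent set (MIS) of the graph obtained by turning hyperedges into cliques. If $t_e=|e|-1$ for all $e$, it is an MIS of the hypergraph.

Kuhn and Zheng~\cite{kz18} introduced GMIS and showed that it can be computed in $O(\log^2 n)$ rounds in the LOCAL model. They also gave poly-logarithmic CONGEST algorithms for linear hypergraphs. Their MIS algorithm handles hyperedges of any size, but their GMIS algorithm needs constant size. They closed with the suggestion that GMIS may be inherently the harder problem.

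For graphs, the cost of MIS is essentially a function of the maximum degree $D$. In Ghaffari's algorithm~\cite{ghaffari16}, each node decides with constant probability within $O(\log D)$ rounds. All nodes finish within $O(\log D)+\mathrm{poly}(\log\log n)$ rounds with high probability~\cite{ghaffari16,shattering26}, and within $O(\sqrt{\log n})$ rounds in forests~\cite{ghaffari16}. A one-pass greedy algorithm solves GMIS just as it solves MIS, so one might hope to improve the results of~\cite{kz18} to the same level, at least for linear hypergraphs. We show that this is impossible, even when the network is a forest and messages are unbounded.

\bigskip\noindent{\bf A Lower Bound for GMIS.}
Let $D$ bound both the node degrees and the hyperedge sizes. Our main result is that randomized GMIS algorithms need
\[
\Omega\Bigl(\Bigl(\frac{\log D}{\log\log D}\Bigr)^{2}\Bigr)
\qquad\text{and}\qquad
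\Omega\Bigl(\Bigl(\frac{\log n}{\log\log n}\Bigr)^{2/3}\Bigr)
\]
rounds in hyperforests (Corollary~\ref{cor-main}). The first bound holds already for $n=2^{O(\log^3D)}$, so it applies to $f$ in any running time of the form $f(D)+\mathrm{poly}(\log\log n)$. Thus, if $n$ can be replaced by $D$ in the $O(\log^2 n)$ bound of Kuhn and Zheng, the exponent $2$ cannot be lowered.

All hyperedges of a hard instance have the same threshold $t$, and the bound grows linearly with it. For dimension $d$, degree $2^t$, and $28\log\log d\le t\le\log d$, we obtain $\Omega(t\log d/(\log\log d)^2)$ rounds. With threshold one, $O(\log d)$ rounds suffice on the same hypergraphs.

\bigskip\noindent{\bf From Maximality to Optimization.}
Every node outside a GMIS lies in a \emph{saturated} hyperedge, one whose threshold is met exactly. The classical primal-dual argument~\cite{be81} bounds the number of saturated hyperedges, but it loses a factor equal to the degree. We show that a random perturbation of the constraints reduces the loss to a poly-logarithmic factor. After the perturbation, a fixed set that is likely to saturate a hyperedge is also fairly likely to violate it. Hence no small set can saturate many hyperedges while violating none.

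This gives a black-box reduction from approximate set cover to GMIS (Theorem~\ref{thm-cover}). For the lower bound, we build two hypergraphs with the same local views, only one of which has a small cover. An algorithm would have to saturate few hyperedges in that one and many in the other.

\bigskip\noindent{\bf MIS in Hyperforests.}
The lower bound holds even if each node only has to decide with probability $1/2$. We show that for classical MIS, in hyperforests of degree $\Delta$ and any dimension, this guarantee takes only $O(\log\Delta\log\log\Delta)$ LOCAL rounds (Theorem~\ref{thm-mis}). Under this guarantee, both extreme choices of thresholds therefore cost nearly linear time in $\log D$, while an intermediate choice costs at least nearly quadratic time. This confirms the suggestion of Kuhn and Zheng for the per-node complexity in hyperforests.

\section{Related Work}

Luby~\cite{luby86} and Alon, Babai, and Itai~\cite{abi86} compute an MIS of a graph in $O(\log n)$ rounds. Kutten et al.~\cite{kutten14} studied the distributed problem in hypergraphs, and Kuhn and Zheng~\cite{kz18} added thresholds. Adamson, Rosenbaum, and Spirakis~\cite{ars24} study the case of equal thresholds under the name weak MIS.

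Kuhn, Moscibroda, and Wattenhofer~\cite{kmw16} proved lower bounds of $\Omega(\log D/\log\log D)$ and $\Omega(\sqrt{\log n/\log\log n})$ for MIS, maximal matching, and approximate covering problems. Khoury and Schild~\cite{ks25} obtained $\Omega(\log D)$ and $\Omega(\sqrt{\log n})$ for maximal matching in trees. Maximal matching in a tree is GMIS in a hyperforest with degree two and thresholds one, so these are the bounds that we improve. Their method was extended to maximal $b$-matching by Balliu et al.~\cite{bcdo}, and to further packing problems by Balliu, d'Amore, and Olivetti~\cite{bdo26}. The resulting bounds are no larger.

Two other lower bounds for special cases of GMIS concern different regimes. Balliu et al.~\cite{bbko23} show that maximal matching in hypertrees of degree $\Delta$ and rank $r$ needs $\Omega(\min\{\Delta r,\log_{\Delta r}n\})$ deterministic rounds and $\Omega(\min\{\Delta r,\log_{\Delta r}\log n\})$ randomized rounds. The randomized bound is absorbed by an additive $O(\log\log n)$ term. Khoury and Schild~\cite{ks26} recently proved an $\Omega(\log n/\log\log n)$ bound for MIS in graphs with large cliques. It remains the strongest bound we know in terms of $n$ for unrestricted instances. By~\cite{ghaffari16,shattering26}, no lower bound for graph MIS can give either of our two results.

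Several of our tools have earlier sources. The use of node classes with geometrically related degrees, lifts of large girth, and identical views is due to~\cite{kmw16}. The two scales of our construction mirror the two nested loops of distributed greedy covering algorithms~\cite{kw05}. A shrinking minority of expensive elements also appears in the streaming lower bound of Chakrabarti and Wirth~\cite{cw16}. Our random thresholds exploit the memorylessness of the geometric distribution, as do the random radii of Linial and Saks~\cite{ls93}. Our MIS algorithm combines the marking rule of Beame and Luby~\cite{bl90} with the growing random prefixes of Blelloch, Fineman, and Shun~\cite{bfs12}, and it computes probabilities by the usual recursion over the branches of a tree.

\section{Model and Problem}

The \emph{degree} of a hypergraph is the largest number of hyperedges containing one node. Its \emph{dimension} is the largest size of a hyperedge. We write $n$ for the number of nodes, and $\log$ for the binary logarithm.

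We use the \emph{server-client} model of~\cite{kutten14,kz18}. The network has a server for each node, a client for each hyperedge, and a link for each incidence. A \emph{hyperforest} is a hypergraph whose network is a forest; isolated nodes are allowed. Every hyperforest is \emph{linear}, meaning that two hyperedges share at most one node. Distances, balls, and girth always refer to the network.

In the LOCAL model, servers and clients exchange messages of unbounded size in synchronous rounds. They have distinct identities from $\{1,\dots,n^3\}$, numbered ports, and private random bits. They know $n$ and upper bounds on the degree and the dimension, and each client knows its threshold. The output of a server after $T$ rounds is a function of the initial information within distance $T$. Lower bounds for this model also hold in the CONGEST model, where messages have $O(\log n)$ bits. \emph{With high probability (w.h.p.)} means with probability at least $1-1/n$.

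A set $\cI$ \emph{violates} a hyperedge $e$ if $|\cI\cap e|>t_e$, and \emph{saturates} it if $|\cI\cap e|=t_e$. We write $s(\cI)$ for the number of saturated hyperedges. Given a generalized independent set $\cI$, a node is \emph{decided} if it belongs to $\cI$ or to a saturated hyperedge. Thus $\cI$ is a GMIS exactly when all nodes are decided.

An algorithm \emph{decides each node with probability $p$} if it always outputs a generalized independent set and, on every input, each individual node is decided with probability at least $p$. This is a weaker requirement than computing a GMIS.

\begin{fact}\label{fact-weak}
If a $T$-round algorithm outputs a GMIS with probability at least $p$, then a $(T+2)$-round algorithm decides each node with probability $p$.
\end{fact}

\begin{proof}
Remove from the output all nodes that lie in a violated hyperedge. The result is always a generalized independent set, and a correct output is unchanged.
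\end{proof}

\section{Perturbing Hypergraphs}

Let $\cH=(\cV,\cE)$ have degree at most $\Delta$ and dimension at most $d$, where $\Delta,d\ge2$. A \emph{perturbation} of $\cH$ replaces each hyperedge $e$, independently, by a random subset $e'\subseteq e$ with a random threshold $t_e\ge1$. If $|e'|\le t_e$, the constraint holds for every set, and we drop it from the instance. For $\beta\ge1$, the perturbation is \emph{$\beta$-fragile} if for every fixed $J\subseteq\cV$ and every $e\in\cE$,
\begin{equation}\label{eq-fragile}
\PP(|J\cap e'|=t_e)\ \le\ \beta\cdot\PP(|J\cap e'|>t_e)+\frac{|J\cap e|}{\Delta}.
\end{equation}

We use two perturbations. The first keeps the hyperedges, and the second keeps all thresholds equal.
\begin{itemize}
\item \emph{Random thresholds.} Let $t=\lceil\log\Delta\rceil+1$. Set $e'=e$, and draw $t_e\in\{1,\dots,t\}$ with $\PP(t_e\le j)=2^{j-t}$ for $1\le j\le t$.
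\item \emph{Thinning with threshold $t$.} Fix an integer $t\ge\log\Delta$. Set $t_e=t$, and keep each node of $e$ in $e'$ independently with probability $1/2$.
\end{itemize}

\begin{fact}\label{fact-fragile}
Random thresholds are $1$-fragile. Thinning with threshold $t$ is $(t+1)$-fragile.
\end{fact}

\begin{proof}
Let $u=|J\cap e|$. For random thresholds, the left side of~\eqref{eq-fragile} vanishes unless $1\le u\le t$. For $u=1$ it is $2^{1-t}\le1/\Delta$. For $2\le u\le t$ it is $2^{u-1-t}=\PP(t_e<u)$.

For thinning, the left side vanishes if $u<t$. For $u=t$ it is $2^{-t}\le1/\Delta$. For $u>t$ it is
\[
\binom ut2^{-u}=\frac{t+1}{u-t}\binom u{t+1}2^{-u}\le(t+1)\,\PP(|J\cap e'|>t).\qedhere
\]
\end{proof}

In the next lemma, the set $\cI$ may be chosen with full knowledge of the perturbed instance. No locality is assumed.

\begin{lemma}[Saturation lemma]\label{lem-sat}
Consider a $\beta$-fragile perturbation of $\cH$. Let $\cI$ be any random set that is always a generalized independent set of the perturbed instance. Then
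\[
\EE\,s(\cI)\ \le\ (\beta+1)\Bigl((1+\ln d)\,\EE|\cI|+\frac{|\cV|}{d}\Bigr).
\]
\end{lemma}

\begin{proof}
For $J\subseteq\cV$, let $Y_e(J)$ be $1$, $1+1/\beta$, or $0$, according as $|J\cap e'|$ is less than, equal to, or greater than $t_e$. By~\eqref{eq-fragile},
\[
\EE\,Y_e(J)=1-\PP(|J\cap e'|>t_e)+\tfrac1\beta\,\PP(|J\cap e'|=t_e)\le\exp(|J\cap e|/\Delta).
\]
The hyperedges are perturbed independently, and $\sum_e|J\cap e|\le\Delta|J|$. Hence $\EE\prod_eY_e(J)\le\exp(|J|)$. Define
\[
Z=\sum_{J\subseteq\cV}\exp\bigl(-(1+\ln d)|J|\bigr)\prod_{e\in\cE}Y_e(J).
\]
Then $\EE Z\le\sum_Jd^{-|J|}=(1+1/d)^{|\cV|}\le\exp(|\cV|/d)$. In every outcome, the term $J=\cI$ alone shows that
\[
s(\cI)\ln(1+1/\beta)-(1+\ln d)|\cI|\le\ln Z.
\]
Take expectations, and use $\EE\ln Z\le\ln\EE Z$ and $\ln(1+1/\beta)\ge1/(\beta+1)$.
\end{proof}

The lemma already shows that GMIS algorithms solve an optimization problem. A \emph{cover} of $\cH$ is a set of hyperedges whose union is $\cV$.

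\begin{theorem}\label{thm-cover}
Suppose that a GMIS can be computed w.h.p.\ in $T$ rounds in $n$-node hypergraphs of degree at most $\Delta$ and dimension at most $d$. Then, in any such hypergraph without isolated nodes, $T+O(1)$ rounds suffice to compute a cover whose expected size is $O(\log\Delta\log d)$ times the minimum. This holds in both the LOCAL and the CONGEST model, and also when both problems are restricted to linear hypergraphs.
\end{theorem}

\begin{proof}
Draw random thresholds and run the algorithm, modified as in Fact~\ref{fact-weak}. Let $\cI$ be its output. Put all saturated hyperedges into the cover, and let each node that is still uncovered add one of its hyperedges. Such a node is in $\cI$ or is undecided, and the expected number of undecided nodes is at most one.

Let $\tau$ be the minimum size of a cover. Every hyperedge, dropped or not, contains at most $t=\lceil\log\Delta\rceil+1$ nodes of $\cI$. Thus $|\cI|\le t\tau$. Also $|\cV|\le d\tau$. Lemma~\ref{lem-sat} with $\beta=1$ gives $\EE\,s(\cI)+\EE|\cI|+1=O(t\tau\log d)$.
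\end{proof}

\section{A Lower Bound for GMIS in Hyperforests}

\subsection{The Construction}

Fix integers $k,\ell\ge3$, let $K=k\ell$, and fix an integer $\delta\ge2K+2$. We construct two hypergraphs $\cH^+$ and $\cH^-$. Their nodes have \emph{types} $0,1,\dots,K+1$, which are not given to the algorithm.

The idea is to reveal the types one at a time. For each $j$ there is a family of hyperedges that contain nodes of type $j$ and of all types from $j+2$ on. A node of type $j+1$ can tell itself apart from the higher types only by noticing that it is missing from family $j$. To notice this, it must first be able to recognize type $j$.

A node of type $j$ lies in up to $\delta$ times as many hyperedges of family $j$ as a node of a higher type does. We hide this excess in the room left by its absence from family $j-1$. The families must therefore get sparser by a factor $\delta$ at each step, and after $\ell$ steps the available degree is used up. We then make the types $\delta$ times less populous and start again with smaller hyperedges. This can be done $k$ times.

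\medskip\noindent{\bf Nodes.}
There are $w_xN$ nodes of type $x$, where $N$ is a scaling factor and
\[
w_x=\delta^{\,k+1-\lceil x/\ell\rceil}\qquad(0\le x\le K+1).
\]
In particular, $w_0=\delta^{k+1}$ and $w_{K+1}=1$.

\medskip\noindent{\bf Classes.}
Hyperedges are divided into \emph{classes} $0,1,\dots,k$. All hyperedges of class $i$ have size $r_i$, where
\[
r_0=\delta^{k+2},\qquad r_i=\delta^{k+2-i}+\sum_{x>i\ell}w_x\quad(1\le i\le k).
\]
Hyperedges of class $0$ contain only nodes of type $0$, and each such node lies in $\delta$ of them. For each $i\ge1$, every node will lie in exactly $A=\delta+\delta^2+\dots+\delta^\ell$ hyperedges of class $i$.

\medskip\noindent{\bf Families.}
For $1\le i\le k$, let $F_i=\{(i-1)\ell,\dots,i\ell-1\}$. For $j\in F_i$ put
\[
a_j=\delta^{\,i\ell-j},\qquad
z_j=r_i-\sum_{x\ge j+2}w_x=\delta^{k+1-i}\bigl(\delta-(i\ell-j-1)\bigr),\qquad
b_j=\frac{a_jz_j}{w_j}.
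\]
Note that $a_j\ge\delta$, that $z_j>0$, and that $\sum_{j\in F_i}a_j=A$.

\emph{Family $j$} consists of $a_jN$ hyperedges of class $i$. Each of them contains $z_j$ nodes of type $j$, and $w_x$ nodes of type $x$ for every $x\ge j+2$. Each node of type $j$ lies in $b_j$ of them, and each node of type at least $j+2$ lies in $a_j$ of them.

The hypergraph $\cH^+$ has the families $0,\dots,K-1$. The hypergraph $\cH^-$ has only the families $0,\dots,K-2$.

\medskip\noindent{\bf Pure hyperedges.}
A hyperedge is \emph{pure} if all its nodes have the same type. In both hypergraphs, and for each $i\ge1$, we add pure hyperedges of class $i$ so that every node lies in exactly $A$ hyperedges of that class.

\subsection{The Analysis}

We first check that these requirements can be met, and record how the two hypergraphs differ.

\begin{lemma}\label{lem-exist}
The hypergraphs $\cH^+$ and $\cH^-$ exist, for some scaling factors $N^+$ and $N^-$, with girth greater than $4K$, degree at most $\delta^{\ell+1}$, and dimension at most $\delta^{k+2}$. Moreover:
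\begin{enumerate}
\item[(a)] In $\cH^+$, every hyperedge contains at most one node of type $K+1$.
\item[(b)] In $\cH^-$, for every type $x$ there are a class $i$ with $r_i\ge\delta w_x$ and a number $p\ge\delta$ such that each node of type $x$ lies in exactly $p$ pure hyperedges of class $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j\in F_i$. If $j>(i-1)\ell$, then $w_j=\delta^{k+1-i}$, so $b_j$ is an integer and $b_j\le\delta a_j=a_{j-1}$. If $j=(i-1)\ell$, then $w_j=\delta^{k+2-i}$, so $b_j=(a_j/\delta)(\delta-\ell+1)$ is an integer and $b_j\le a_j$.

In $\cH^+$, the number of pure hyperedges of class $i\ge1$ needed at a node of type $x$ is
\[
p(x,i)=\sum_{j\in F_i,\ j\ge x-1}a_j\ -\ \begin{cases}b_x&\text{if }x\in F_i,\\0&\text{otherwise.}\end{cases}
\]
By the bounds on $b_x$, this is nonnegative. In $\cH^-$ the number needed is at least as large. We have $p(K+1,i)=0$ for all $i$, and $w_{K+1}=1$. This gives (a).

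For (b), first let $1\le x\le K$ and take $i=\lceil x/\ell\rceil$. Then $r_i\ge\delta w_x$ and $x-1\in F_i$. If $x\in F_i$, then $p(x,i)\ge a_{x-1}+a_x-b_x\ge\delta$. Otherwise $p(x,i)=a_{x-1}=\delta$. For $x=0$, take class $0$. For $x=K+1$, take class $k$, in which $a_{K-1}=\delta$ pure hyperedges at each node replace the omitted family.

The degree is at most $kA+\delta\le(2k+1)\delta^\ell\le\delta^{\ell+1}$. For $i\ge1$ we have $r_i\le\delta^{k+1}+(K+1)\delta^{k-1}\le\delta^{k+2}$.

It remains to build the networks. Take $N=r_0r_1\cdots r_k$, so that the required number of pure hyperedges of each type and class is an integer. For each kind of hyperedge and each type, the clients and the servers require the same total number of links. For family $j$ this number is $a_jw_xN$ for a type $x\ge j+2$, and $a_jz_jN=b_jw_jN$ for type $j$. Pair up the link ends arbitrarily. The result is a bipartite multigraph $G$ with the prescribed incidence numbers.

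We increase the girth by a standard lift, counting parallel links as cycles of length two. Let $E$ be the set of links of $G$. Replace each vertex $v$ by the copies $(v,z)$, $z\in\mathbb{Z}_2^E$. For each link $f=uv$ and each $z$, join $(u,z)$ to $(v,z+\mathbf{1}_f)$. This preserves all incidence numbers and multiplies $N$ by $2^{|E|}$. A cycle in the lift projects to a closed non-backtracking walk in $G$ that uses each link an even number of times. The links of this walk contain a cycle, so the girth at least doubles. Repeat until the girth exceeds $4K$.
\end{proof}

Next we show that the two hypergraphs look alike. For a node $v$, let $B(v)$ be the ball of radius $2K-4$ around its server. This ball is a tree. Its radius is even, so every client in it has all its servers in it.

\begin{lemma}\label{lem-views}
If a node $v$ of $\cH^+$ and a node $v'$ of $\cH^-$ have the same type, then $B(v)$ and $B(v')$ are isomorphic as rooted trees.
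\end{lemma}

\begin{proof}
The \emph{$u$-color} of a node of type $x$ is $\min\{x,u\}$. The \emph{$u$-profile} of a hyperedge is the multiset of the $u$-colors of its nodes.

\begin{claim}\label{claim-step}
Let $1\le u\le K-2$. If a node of $\cH^+$ and a node of $\cH^-$ have the same $(u+1)$-color, then some bijection between their hyperedges preserves $u$-profiles.
\end{claim}

\begin{proof}
Suppose first that both nodes have type $x\le u$. Family $K-1$ involves only the types $K-1$ and $K+1$. So the two nodes lie in equally many hyperedges of each family, and in equally many pure hyperedges of each class.

Now consider a node of any type $x\ge u+1$, in either hypergraph. Among its hyperedges, those containing a node of type less than $u$ are exactly those of the families $j<u$. For each such $j$ we have $x\ge j+2$, so the node lies in exactly $a_j$ hyperedges of family $j$. Its other hyperedges contain only nodes of $u$-color $u$. It has $A-\sum_{j\in F_i,\,j<u}a_j$ of these in class $i\ge1$, and none in class $0$. These counts and the corresponding profiles depend neither on $x$ nor on the hypergraph.
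\end{proof}

We build the isomorphism from the roots outward. The invariant is that matched nodes at distance $2h$ have the same $(K-1-h)$-color and, if $h\ge1$, that their parent hyperedges have the same $(K-1-h)$-profile. This holds for $h=0$.

Suppose that it holds for some $h<K-2$, and let $u=K-2-h$. Apply Claim~\ref{claim-step} to a matched pair of nodes. Their parent hyperedges, if present, have the same $u$-profile, so we may assume that the bijection matches them with each other. It then matches the child hyperedges. Two matched child hyperedges have the same $u$-profile, and their parent nodes have the same $u$-color. Hence their remaining nodes can be matched so as to preserve $u$-colors. This is the invariant for $h+1$. At $h=K-2$ the balls are completely matched.
\end{proof}

We now combine the construction with the saturation lemma.

\begin{theorem}\label{thm-lower}
There is a constant $d_0$ such that the following holds. Let $d\ge d_0$, $t$, and $\Delta\le2^t$ be positive integers. Put
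\[
\delta=\lceil(t\log d)^3\rceil,\qquad k=\lfloor\log_\delta d\rfloor-2,\qquad \ell=\lfloor\log_\delta\Delta\rfloor-1,
\]
and assume that $k,\ell\ge3$ and $n\ge(\Delta d)^{k\ell}$. Consider the $n$-node hyperforests with degree at most $\Delta$, dimension at most $d$, and all thresholds equal to $t$. Every randomized LOCAL algorithm that decides each node of these hyperforests with probability $1/2$ needs more than $2k\ell-10$ rounds.
\end{theorem}

\begin{proof}
We have $K=k\ell\le t\log d$. So for large $d$, both $\delta\ge2K+2$ and $\delta\ge16\ln d$ hold. Take $\cH^+$ and $\cH^-$ from Lemma~\ref{lem-exist}. They have degree at most $\Delta$ and dimension at most $d$, and $\delta w_x\le d$ for all $x$. Each ball $B(v)$ has at most $(\Delta d)^K\le n$ servers and clients.

Suppose that an algorithm $\cA$ meets the guarantee in $T\le2K-10$ rounds. We carry out the following experiment on each of $\cH^+$ and $\cH^-$.
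\begin{enumerate}
\item Thin the hypergraph with threshold $t$. Independently give each server and client a uniform identity from $\{1,\dots,n^3\}$, a uniform port numbering, and random bits.
\item Each server inspects its radius-$T$ view in the thinned network. If the identities in it are distinct, it is a view of a legal $n$-node input, and the server computes the output of $\cA$. Let $S$ be the set of nodes that $\cA$ selects in this way.
\item Obtain $\cI$ from $S$ by removing all nodes of the hyperedges that $S$ violates.
\end{enumerate}
The set $\cI$ is always a generalized independent set of the thinned instance. Let $\theta^+$ and $\theta^-$ be the values of $\EE(|\cI|+s(\cI))/N^{\pm}$ in the two experiments. The following three claims contradict each other for large $d$.

\begin{claim}
$\theta^+=\theta^-$.
\end{claim}

\begin{proof}
We have $|\cI|+s(\cI)=\sum_vc(v)$, where
\[
c(v)=\mathbf{1}[v\in\cI]+\sum_{e'\ni v,\ e'\text{ saturated}}\frac1{|e'|}.
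\]
The value $c(v)$ is determined by the thinned network and the set $S$ within distance $4$ of $v$. Since $T+4\le2K-6$, it is determined by the random choices in $B(v)$. These choices do not depend on types, so $\EE\,c(v)$ depends only on the rooted tree $B(v)$. Now apply Lemma~\ref{lem-views}, and recall that there are $w_xN^{\pm}$ nodes of type $x$.
\end{proof}

\begin{claim}
$\theta^+\ge1/4$.
\end{claim}

\begin{proof}
Fix a node $v$. With probability at least $1-\binom n2/n^3\ge1/2$, the identities in $B(v)$ are distinct. Condition on such identities, on the thinning, and on the ports. Add isolated nodes with fresh identities to the thinned version of $B(v)$, and renumber the ports of its outermost servers. This gives a legal $n$-node hyperforest.

Run $\cA$ on this hyperforest with the same random bits. Its output agrees with $S$ within distance $4$ of $v$. Hence $S$ violates no hyperedge within distance $3$, and $\cI$ agrees with that output within distance $2$. By the guarantee of $\cA$, the node $v$ is decided by $\cI$ with conditional probability at least $1/2$.

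Thus at least $N^+/4$ nodes of type $K+1$ are decided in expectation. Each of them is in $\cI$ or in a saturated hyperedge. By Lemma~\ref{lem-exist}(a), their number is at most $|\cI|+s(\cI)$.
\end{proof}

\begin{claim}
$\theta^-=O(1/\log d)$, with an absolute implied constant.
\end{claim}

\begin{proof}
Fix a type $x$, and take $i$ and $p$ from Lemma~\ref{lem-exist}(b). The number of pure hyperedges of type $x$ and class $i$ is $w_xN^-p/r_i\le N^-p/\delta$. After thinning, each of them contains at most $t$ nodes of $\cI$, whether or not it is dropped.

Call a node of type $x$ \emph{typical} if it is kept in at least $p/4$ of the $p$ sets $e'$ arising from these hyperedges. By double counting, $\cI$ contains at most $4tN^-/\delta$ typical nodes of type $x$. By a Chernoff bound, a node fails to be typical with probability at most $\exp(-p/16)\le1/d$. The expected number of such nodes of type $x$ is therefore at most $w_xN^-/d\le N^-/\delta$. Summing over the types gives
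\[
\EE|\cI|\le\frac{5t(K+2)N^-}{\delta},\qquad\frac{|\cV|}{d}\le\frac{(K+2)N^-}{\delta}.
\]
By Fact~\ref{fact-fragile}, we may apply Lemma~\ref{lem-sat} with $\beta=t+1$. We obtain
\[
\theta^-=O\Bigl(\frac{t^2K\log d}{\delta}\Bigr)=O\Bigl(\frac{t^3\log^2d}{\delta}\Bigr)=O\Bigl(\frac1{\log d}\Bigr).\qedhere
\]
\end{proof}

For sufficiently large $d_0$ we get $\theta^-<1/4\le\theta^+=\theta^-$. Hence $\cA$ does not exist.
\end{proof}

\begin{corollary}\label{cor-main}
Consider randomized LOCAL algorithms for hyperforests that output a GMIS with probability at least $1/2$, or that decide each node with probability $1/2$. They need:
\begin{enumerate}
\item[(a)] $\Omega((\log D/\log\log D)^2)$ rounds, for degree and dimension at most $D$, all thresholds equal to $\lceil\log D\rceil$, and any $n\ge2^{\log^3D}$;
\item[(b)] $\Omega((\log n/\log\log n)^{2/3})$ rounds, for $n$-node hyperforests of unrestricted degree and dimension, even if all thresholds are equal;
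\item[(c)] $\Omega(t\log d/(\log\log d)^2)$ rounds, for dimension at most $d$, degree at most $2^t$, all thresholds equal to $t$, and any $n\ge2^{\log^3d}$, provided that $28\log\log d\le t\le\log d$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Fact~\ref{fact-weak}, it suffices to treat the second kind of algorithm.

For (a), apply Theorem~\ref{thm-lower} with $\Delta=d=D$ and $t=\lceil\log D\rceil$. For large $D$ we have $6\log\log D\le\log\delta\le7\log\log D$. So $k$ and $\ell$ are $\Theta(\log D/\log\log D)$, and the condition on $n$ holds whenever
\begin{equation}\label{eq-size}
\log n\ \ge\ \frac{\log^3D}{18(\log\log D)^2}.
\end{equation}

For (b), choose $D$ with $\log D=\lfloor(\log n)^{1/3}(\log\log n)^{2/3}\rfloor$. For large $n$ we have $\frac13\log\log n\le\log\log D\le\log\log n$. Thus~\eqref{eq-size} holds, and $k\ell=\Omega((\log n/\log\log n)^{2/3})$.

For (c), take $\Delta=2^t$. For large $d$ we have $\log\delta\le7\log\log d$. Hence $\ell\ge3$, $\ell=\Omega(t/\log\log d)$, and $k=\Omega(\log d/\log\log d)$. Finally, $k\ell\log(\Delta d)\le2\log^3d/\log^2\delta\le\log^3d$.
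\end{proof}

\section{Deciding Nodes for MIS in Hyperforests}

\subsection{The Algorithm}

In this section $\cH$ is a hyperforest of degree at most $\Delta$, where $\Delta\ge4$. Its dimension is arbitrary, and $t_e=|e|-1$ for all $e$. We describe one iteration, which decides each node with constant probability.

The iteration processes the nodes in random batches. The batches grow so slowly that the probability that a node meets a conflict is at most a constant multiple of the probability that it has already been excluded, up to a small additive term. Once the latter probability exceeds a small constant, the node sits out the rest of the iteration. This costs nothing, because its guarantee is already met.

Let $L=\ln(4\Delta)$, and define
\[
P_0=0,\qquad P_1=\frac1{4\Delta},\qquad P_{h+1}=P_h\Bigl(1+\frac{y_h}{4L}\Bigr),\quad\text{where }y_h=\ln\frac1{P_h}.
\]
Let $M$ be the first index with $P_M\ge1/2$. For $1\le h<M$ we have $\ln2<y_h\le L$ and $y_{h+1}\le y_h(1-1/(8L))$. Hence $M=O(L\log L)$, and $P_M\le5/8$.

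\medskip\noindent{\bf Part I: Compute a schedule.}
This part is deterministic. It specifies the steps $h\in\{1,\dots,M\}$ in which each node is \emph{active}. Set $g_0(v,e)=0$ for all $v\in e$. For $h=1,\dots,M$, a node $v$ is active in step $h$ if
\[
x_{h-1}(v):=\sum_{e\ni v}\ \prod_{u\in e\setminus\{v\}}g_{h-1}(u,e)\ \le\ \frac1{12}.
\]
Put $m_h(v)=P_h-P_{h-1}$ if $v$ is active in step $h$, and $m_h(v)=0$ otherwise. Then compute
\begin{align*}
q_h(v,e)&=\prod_{u\in e\setminus\{v\}}\bigl(g_{h-1}(u,e)+m_h(u)\bigr),\\
g_h(v,e)&=g_{h-1}(v,e)+m_h(v)\prod_{f\ni v,\ f\ne e}\bigl(1-q_h(v,f)\bigr).
\end{align*}
By induction, $g_{h-1}(v,e)\le g_h(v,e)\le P_h$. In particular, the steps in which a node is active form an initial segment of $1,\dots,M$.

\medskip\noindent{\bf Part II: Generate an independent set.}
Start with $\cI=\emptyset$. Each node $v$ draws $\xi_v$ uniformly from $(0,1]$. In step $h=1,\dots,M$, the node $v$ is a \emph{candidate} if it is active and $P_{h-1}<\xi_v\le P_h$. A candidate joins $\cI$ unless one of its hyperedges consists entirely of nodes already in $\cI$ and candidates of this step.

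\medskip\noindent{\bf Part III: Update the hypergraph.}
Delete the saturated hyperedges, the decided nodes outside $\cI$, and all hyperedges containing such nodes. Remove the nodes of $\cI$ from the node set and from the remaining hyperedges.

\medskip
Each step of the first two parts takes $O(1)$ rounds, so an iteration takes $O(\log\Delta\log\log\Delta)$ rounds.

\subsection{The Analysis}

The set $\cI$ is always independent, since the joining rule prevents the last missing nodes of a hyperedge from joining. We first show that Part I computes probabilities for Part II.

\begin{lemma}\label{lem-branch}
For every node $v$ and every step $h$, the following hold.
\begin{enumerate}
\item[(a)] The node $v$ joins $\cI$ in step $h$ with probability $m_h(v)\prod_{e\ni v}(1-q_h(v,e))$.
\item[(b)] Conditioned on $\xi_v>P_h$, the node $v$ is decided after step $h$ with probability at least $1-\exp(-x_h(v))$.
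\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in e$, the \emph{branch} $\cH_{u,e}$ is the component of $u$ after the hyperedge $e$ is deleted. Consider running Part II on this branch alone, with the schedule computed in $\cH$. We show by induction on $h$ that $g_h(u,e)$ is the probability that $u$ joins within $h$ steps of this run. The case $h=0$ is trivial.

Until $v$ has been a candidate, no hyperedge containing $v$ prevents any node from joining. So if $\xi_v>P_{h-1}$, the branches $\cH_{u,e}$ with $e\ni v$ and $u\in e\setminus\{v\}$ behave during the first $h-1$ steps as they would alone. These branches are disjoint, because $\cH$ is a hyperforest, and hence they are independent.

In the branch $\cH_{u,e}$, the events that $u$ joins before step $h$ and that $u$ is a candidate in step $h$ are disjoint. By induction, their probabilities are $g_{h-1}(u,e)$ and $m_h(u)$. Therefore, given that $v$ is a candidate in step $h$, its hyperedges $e$ prevent it from joining independently, with probabilities $q_h(v,e)$. This proves (a). The same argument inside $\cH_{v,e}$ gives the recursion for $g_h(v,e)$, which completes the induction.

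Finally, given $\xi_v>P_h$, the events that $e\setminus\{v\}\subseteq\cI$ after step $h$ are independent over $e\ni v$. Their probabilities sum to $x_h(v)$. Each of them makes $v$ decided, which proves (b).
\end{proof}

The next lemma shows that a candidate joins with probability at least $1/2$, whatever the sizes of its hyperedges.

\begin{lemma}\label{lem-conflict}
If $v$ is active in step $h$, then $\sum_{e\ni v}q_h(v,e)\le1/2$.
\end{lemma}

\begin{proof}
We use induction on $h$. Every hyperedge has at least two nodes, so for $h=1$ the sum is at most $\Delta P_1=1/4$. Suppose that the lemma holds up to step $h<M$, and let $v$ be active in step $h+1$.

Call a hyperedge $e$ \emph{large} if $|e|-1\ge2L/y_h$. Each factor of $q_{h+1}(v,e)$ is at most $P_{h+1}\le\exp(-y_h/2)$. So a large hyperedge contributes at most $\exp(-L)=1/(4\Delta)$, and the large hyperedges together contribute at most $1/4$.

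Now consider any node $u$ that is active in step $h+1$. It was active in all earlier steps. The induction hypothesis and the recursion give $g_h(u,e)\ge P_h/2$ for every $e\ni u$. Therefore
\[
m_{h+1}(u)=\frac{P_hy_h}{4L}\le\frac{y_h}{2L}\,g_h(u,e).
\]
The same bound on $m_{h+1}(u)$ is trivial if $u$ is inactive. If $e$ is not large, it follows that
\[
q_{h+1}(v,e)\le\Bigl(1+\frac{y_h}{2L}\Bigr)^{2L/y_h}\prod_{u\in e\setminus\{v\}}g_h(u,e)\le3\prod_{u\in e\setminus\{v\}}g_h(u,e).
\]
These hyperedges together contribute at most $3x_h(v)\le1/4$.
\end{proof}

\begin{theorem}\label{thm-mis}
Let $\Delta\ge4$ and $0<\varepsilon\le1/2$. For the MIS problem in hyperforests of degree at most $\Delta$ and arbitrary dimension, a randomized LOCAL algorithm decides each node with probability $1-\varepsilon$ in $O(\log\Delta\cdot\log\log\Delta\cdot\log(1/\varepsilon))$ rounds.
\end{theorem}

\begin{proof}
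Consider one iteration and a node $v$. If $v$ is active in all steps, then by Lemmas~\ref{lem-branch}(a) and~\ref{lem-conflict} it joins $\cI$ with probability at least $P_M/2\ge1/4$. Otherwise $x_{M-1}(v)>1/12$. Since $P_{M-1}<1/2$, Lemma~\ref{lem-branch}(b) shows that $v$ is decided with probability at least $\frac12(1-\exp(-1/12))\ge1/26$.

After Part III, the undecided nodes form a hyperforest of degree at most $\Delta$. Each remaining hyperedge has at least two nodes, since a single remaining node would have been decided. The union of $\cI$ with an independent set of this hyperforest is independent in $\cH$, and a node decided in this hyperforest is then decided in $\cH$. We can therefore repeat the iteration. After $\lceil26\ln(1/\varepsilon)\rceil$ iterations, each node is undecided with probability at most $\varepsilon$.
\end{proof}

\section{Summary and Discussion}

We have shown that intermediate thresholds make maximal independence harder in hyperforests. With degree and dimension at most $D$, deciding each node with probability $1/2$ takes $O(\log D)$ rounds for $t_e=1$~\cite{ghaffari16}, and $O(\log D\log\log D)$ rounds for $t_e=|e|-1$. For $t_e=\lceil\log D\rceil$ it takes $\Omega((\log D/\log\log D)^2)$ rounds. The hard instances are linear and have super-constant dimension, which is the case that Kuhn and Zheng singled out. Their difficulty comes from a covering problem that every maximal solution must approximate.

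Three questions remain. First, we do not prove a matching upper bound for GMIS in hyperforests. Second, our separation from hypergraph MIS concerns a constant success probability per node. For $\varepsilon=1/\mathrm{poly}(D)$, Theorem~\ref{thm-mis} gives only $O(\log^2D\log\log D)$ rounds, and an additive dependence on $\log(1/\varepsilon)$ would extend the separation to this range. Third, our results do not show that the $O(\log^2n)$ bound of~\cite{kz18} is tight as a function of $n$ alone. Theorem~\ref{thm-cover} cannot give an $\omega(\log n)$ bound in the LOCAL model, where set cover has an $O(\log n)$-round logarithmic approximation~\cite{kmw16}. In the CONGEST model, it transfers to GMIS every lower bound for approximating set cover within an expected factor $O(\log\Delta\log d)$.

\end{document}
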